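# Risk-Aware Multi-Armed Bandits with Uncorrected Asymptotic Bounds and the Plain Bayesian Bootstrap

Claude

*Autonomous unpublished manuscript*

***Abstract*—Large-sample methods need no knowledge of the reward distribution, but they carry no guarantee at the sample sizes and confidence levels used by a bandit algorithm. In this paper, we show that for a class of risk measures they are valid on the optimistic side without any correction. The class contains the variance, the mean absolute deviation, and the absolute Sharpe ratio of nonzero rewards. First, the lower endpoint of a central-limit interval for the variance, with the fourth moment estimated from the sample, fails with at most 18 times its nominal probability. This holds for every i.i.d. sample size, level, and distribution of finite variance, and it rests on a sharp Pinsker-type inequality between variances. Second, Thompson sampling with the Bayesian bootstrap, using no prior, pseudo-observation, or tuning, attains the optimal logarithmic regret constant when the loss defining the risk is square integrable. For the variance and the Sharpe ratio this means a finite fourth moment. Finally, among deviation measures generated by a smooth even convex loss, the bootstrap is optimal exactly when the loss is log-concave on the positive half-line. Otherwise its regret can be polynomial.**

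***Index Terms*—Multi-armed bandit, risk-aware bandit, sample variance, Bayesian bootstrap, empirical likelihood**

## I. INTRODUCTION

In a multi-armed bandit (MAB), an agent repeatedly chooses among arms with unknown reward distributions. In applications such as investment or medical treatment, an arm is judged by its risk, and the agent seldom knows the range or the tails of the rewards. The usual statistical tools for this situation are the central limit theorem, empirical likelihood, and the bootstrap. Their classical justification fixes the confidence level and lets the sample size grow. A bandit algorithm, however, needs error probabilities near $1/T$ from about $\log T$ samples. For the mean reward, this mismatch is fatal. The plain bootstrap can have linear regret [1], and no policy has logarithmic regret on all sub-Gaussian instances of unknown scale [2].

Most risk-aware algorithms are therefore calibrated to a model. The mean-variance (MV) criterion is treated for bounded or sub-Gaussian rewards in [3]–[5], and for Gaussian rewards in [6]. General criteria are studied in [7] under concentration assumptions. For bounded rewards, the Bayesian bootstrap is optimal for the mean [8] and for the conditional value at risk (CVaR) [9] once a pseudo-observation is placed at the known end of the support. The closest regret analysis to ours is [10], which studies nonparametric Thompson sampling for general risk functionals with sub-Gaussian rewards. The empirical confidence bounds for the variance in [11], [12] require a known range.

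Liu, Derakhshani, Lambotharan, and van der Schaar [13] proposed a different route. Their ARA-UCB algorithm uses an asymptotic interval $[v_n^l,v_n^u]$ for the variance, and their analysis asserts that $v_n^u$ fails with probability at most $\beta\alpha$ at nominal level $\alpha$. No such $\beta$ exists in general. A sample of fair coin flips is constant with probability $2^{1-n}$, and then $v_n^u=0$ for every $\alpha$. An optimistic agent, however, needs the other endpoint. This leaves open whether asymptotic methods can be trusted on that side.

In this paper, we show that they can, for a class that we call log-concave risks.

- The inequality sought in [13] holds for $v_n^l$, with the absolute constant $\beta=9$, for all distributions of finite variance (Theorem 3).
- Uncorrected empirical likelihood and Bayesian bootstrap lower bounds have distribution-free error bounds for every log-concave risk (Theorem 1).
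- The plain Bayesian bootstrap is an asymptotically optimal policy for every log-concave risk with square-integrable loss (Theorem 4). For smooth even convex losses, log-concavity is also necessary (Theorem 5).

The key observation is that the cheapest way to lower such a risk, measured in relative entropy, only reweights points that have already been seen (Lemma 2). The MV criterion with positive risk tolerance is outside the class, and the bootstrap fails for it. For that criterion, Theorem 3 repairs ARA-UCB under the sub-Gaussian assumption of [13].

## II. PROBLEM FORMULATION

Consider $K$ independent arms. Arm $i$ yields i.i.d. rewards with law $P_i$ on a set $\mathcal X\subseteq\mathbb R$. The risk of a law is

$$R(P)=\min_{a\in\mathbb R}\mathbb E_P\,\ell(a,X),\qquad \ell\ge0. \tag{1}$$

**Definition 1.** The risk $R$ is *log-concave* if $\ell$ is measurable and the following hold.

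1. For each $x$, the function $\ell(\cdot,x)$ is continuous, tends to infinity at $\pm\infty$, and has exactly one zero $a_x$.
2. The function $\log\ell(\cdot,x)$ is concave on each side of $a_x$.
3. The points $a_x$, $x\in\mathcal X$, are dense in $\mathbb R$.

These conditions make $\ell(\cdot,x)$ monotone on each side of $a_x$. The minimum in (1) is attained, by Fatou's lemma. With $\mu$ and $\sigma^2$ denoting the mean and variance, the main examples are as follows.

| Loss $\ell(a,x)$ | Risk $R$ |
|---|---|
| $(x-a)^2$ | Variance |
| $(1-ax)^2$, with $\mathcal X=\mathbb R\setminus\{0\}$ | $\sigma^2/(\mu^2+\sigma^2)$, decreasing in the absolute Sharpe ratio $\lvert\mu\rvert/\sigma$ |
| $\lvert x-a\rvert$ | Mean absolute deviation from the median |
| $x-a+(a-x)_+/q$, with $0<q<1$ | Mean minus lower-tail CVaR at level $q$ |

Let $\mathcal P$ be the class of laws with $\mathbb E\,\ell(a,X)^2<\infty$ for all $a$. This requires a finite fourth moment in the first two examples and a finite variance in the last two. An *instance* consists of laws $P_i\in\mathcal P$ with $R_*=\min_iR(P_i)>0$.

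Let $\tau_i(T)$ be the number of plays of arm $i$ in $T$ rounds, and let $\Delta_i=R(P_i)-R_*$. The learning regret is $\mathrm{Reg}(T)=\sum_i\Delta_i\,\mathbb E[\tau_i(T)]$. For a suboptimal arm, define

$$I_i=\inf\{\mathrm{KL}(P_i\|Q):Q\in\mathcal P,\ R(Q)<R_*\}.$$

We write $\mathrm{kl}$ for the relative entropy between Bernoulli laws and $\bar\Phi$ for the standard normal upper tail.

**Fact 1.** ([14], [15]) *If a policy has regret $o(T^b)$ for every $b>0$ on every instance, then $\liminf_T\mathbb E[\tau_i(T)]/\log T\ge1/I_i$ for every suboptimal arm.*

The standard proof does not depend on the criterion. If $\mathbb E'$ refers to the instance with $P_i$ replaced by $Q$, then $\mathbb E[\tau_i]\,\mathrm{KL}(P_i\|Q)\ge\mathrm{kl}(\mathbb E[\tau_i]/T,\mathbb E'[\tau_i]/T)\ge(1-o(1))\log T$.

## III. PROPOSED ALGORITHMS

For a sample $X_1,\dots,X_n$ from one arm, let $\bar\mu$ be the sample mean and let $m_k=\frac1n\sum_j(X_j-\bar\mu)^k$. For a probability vector $w$, write $P_w=\sum_jw_j\delta_{X_j}$. Throughout, $E_0,E_1,\dots$ are independent unit exponential variables, independent of the rewards. Both algorithms begin by playing each arm once.

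### A. Asymptotic lower confidence bound (A-LCB)

The smaller root of $n(m_2-v)^2=z^2(m_4-v^2)$ is

$$v_n^l(z)=\frac{nm_2-z\sqrt{n(m_4-m_2^2)+z^2m_4}}{n+z^2}. \tag{2}$$

This is the lower endpoint in [13] at two-sided level $\alpha=2\bar\Phi(z)$, with both sample moments normalized by $n$. It lies in $[m_2-z\sqrt{m_4/n},\,m_2]$.

For the MV criterion $\eta_i=\sigma_i^2-\rho\mu_i$ with $\rho\ge0$, A-LCB assigns to an arm with $n$ samples at round $t$ the index

$$v_n^l\big(\sqrt{6\log t}\big)-\rho\Big(\bar\mu+\sqrt{3\log t/(2n)}\Big).$$

The arm with the smallest index is played.

### B. Plain Bayesian bootstrap (PBB)

Rubin's Bayesian bootstrap [16] uses the weights $D_j=E_j/(E_1+\dots+E_n)$. In each round, PBB draws fresh weights for every arm and plays an arm with the smallest draw $R(P_D)$. Define

$$G_n(v)=\Pr\{R(P_D)\le v\mid X_1,\dots,X_n\},$$

$$L_n(v)=\inf\Big\{-\sum_j\log(nw_j):R(P_w)\le v\Big\}.$$

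Here $L_n$ is the one-sided form of Owen's empirical likelihood statistic [17]. Neither quantity involves any point outside the sample.

## IV. THEORETICAL ANALYSIS

For $\mathbf y\in[0,\infty)^n$, define

$$J(\mathbf y)=\Pr\Big\{\sum_{j=1}^n(y_j-1)E_j\le E_0\Big\},\qquad \Lambda_{\mathbf y}(\lambda)=\sum_{j=1}^n\log(1-\lambda+\lambda y_j),$$

and let $\Lambda^*_{\mathbf y}=\max_{0\le\lambda\le1}\Lambda_{\mathbf y}(\lambda)\ge0$. The statistic $J$ is due to Gaffke [18], and $\Lambda^*$ is the dual form of the minimum divergence of Honda and Takemura [19]. We use three known results. The first was conjectured by Gaffke and recently proved by Vlassis and Thomas.

**Fact 2.** ([20]; see also [21, Theorem 2.1]) *If $Y_1,\dots,Y_n$ are independent and nonnegative with means at most one, then $\Pr\{J(\mathbf Y)\le\alpha\}\le\alpha$ for all $\alpha\in[0,1]$.*

**Fact 3.** ([22, Lemmas 5.4 and 5.5]) *If $B$ has a log-concave density $f$ and standard deviation $\omega$, then $f\le1/\omega$, $f(\mathbb EB)\ge1/(8\omega)$, and $\Pr\{B\le\mathbb EB\}\ge1/e$.*

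Every nonzero linear combination of the $E_j$ has a log-concave density, and hence a log-concave distribution function.

**Fact 4.** *Let $\xi_j$ be i.i.d. with finite second moment, and let $S_n=\sum_{j\le n}(\xi_j-\mathbb E\xi_j)$. Then $\sum_n\Pr\{|S_n|>\epsilon n\}<\infty$ for every $\epsilon>0$* (Hsu–Robbins [23]). *If $\xi_j\le b$ with $b>0$, then $\Pr\{S_n\ge t\}\le(en\,\mathbb E\xi_1^2/(bt))^{t/b}$ for $t>0$* (Bennett; see [24, Theorem 2.9]).

### A. Validity of empirical likelihood and the bootstrap

The first lemma uses exponential tilting with a density estimate, in the spirit of [25]. Lower bounds related to part (b), for samples containing a pseudo-observation, appear in [8], [9].

**Lemma 1.** *Let $\lambda\in(0,1]$ satisfy $\Lambda_{\mathbf y}(\lambda)>-\infty$. Put $c_j=\lambda(y_j-1)$, $b_j=c_j/(1+c_j)$, and $\omega^2=\sum_jb_j^2$.*

*(a) We have $J(\mathbf y)\le e^{-\Lambda_{\mathbf y}(\lambda)}$. If $\lambda\le1/2$, then also $J(\mathbf y)\le2e^{-\Lambda_{\mathbf y}(\lambda)}/\omega$.*

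*(b) If $\Lambda_{\mathbf y}'(\lambda)=0$, then $\Pr\{\sum_j(y_j-1)E_j\le0\}\ge e^{-\Lambda^*_{\mathbf y}}/\big(12(1+\Lambda^*_{\mathbf y})\big)$.*

*Proof:* Let $B=\sum_jb_jE_j$. Rescaling the $j$th integration variable by $1+c_j$ gives, for any $\psi\ge0$,

$$\mathbb E\,\psi\Big(\sum_jc_jE_j\Big)=e^{-\Lambda_{\mathbf y}(\lambda)}\,\mathbb E[e^B\psi(B)]. \tag{3}$$

For (a), take $\psi(u)=\min\{1,e^{-u/\lambda}\}$, so that the left side is $J(\mathbf y)$. We have $e^B\psi(B)\le1$. For $\lambda\le1/2$ we have $e^B\psi(B)\le e^{-|B|}$, whose mean is at most $2/\omega$ by Fact 3.

For (b), we may assume $\omega>0$. Here $\mathbb EB=\sum_jb_j=\lambda\Lambda_{\mathbf y}'(\lambda)=0$. Let $F$ and $f$ be the distribution function and density of $B$. Log-concavity gives $F(-t)\le F(0)e^{-tf(0)/F(0)}$. Hence

$$\mathbb E[e^B;B\le0]=\int_0^\infty e^{-t}\big(F(0)-F(-t)\big)dt\ge\frac1{1/F(0)+1/f(0)}\ge\frac1{e+8\omega}.$$

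The numbers $l_j=-b_j-\log(1-b_j)$ are nonnegative and sum to $\Lambda^*_{\mathbf y}$. They satisfy $|b_j|\le\sqrt{2l_j}+l_j$. This follows from $l_j\ge b_j^2/2$ when $b_j\ge0$, and from $e^{\sqrt{2l}}\ge1+\sqrt{2l}+l$ when $b_j<0$. Thus

$$\omega\le\sqrt{2\Lambda^*_{\mathbf y}}+\Lambda^*_{\mathbf y}\le1+\tfrac32\Lambda^*_{\mathbf y}.$$

Now apply (3) with $\psi(u)=\mathbb 1\{u\le0\}$. ∎

By part (a), $J\le e^{-\Lambda^*}$. Under the assumptions of Fact 2, this gives the known bound (see [21])

$$\Pr\{\Lambda^*_{\mathbf Y}\ge x\}\le e^{-x},\qquad x\ge0. \tag{4}$$

The next lemma removes the need for a pseudo-observation.

**Lemma 2.** *Let $R$ be log-concave and $v>0$. For any sample, let $\Lambda^*(a)$ be the value of $\Lambda^*_{\mathbf y}$ at $y_j(a)=\ell(a,X_j)/v$. Then, for every $a\in\mathbb R$,*

$$L_n(v)\le\Lambda^*(a),\qquad G_n(v)\ge\frac{e^{-\Lambda^*(a)}}{12(1+\Lambda^*(a))}. \tag{5}$$

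*Proof:* Consider the open set $O=\{a:\sum_j1/y_j(a)<n\}$, and note that $\Lambda_{\mathbf y}'(1)=n-\sum_j1/y_j$.

First let $a\notin O$. If $\sum_jy_j\le n$, uniform weights give $L_n(v)=0$, and Fact 3 gives $G_n(v)\ge1/e$. Otherwise $\Lambda_{\mathbf y}'(0)>0\ge\Lambda_{\mathbf y}'(1)$, so $\Lambda_{\mathbf y}'(\lambda)=0$ for some $\lambda\in(0,1]$. The weights $w_j=1/(n(1-\lambda+\lambda y_j))$ then satisfy $\sum_jw_j=\sum_jw_jy_j=1$. Thus $R(P_w)\le v$, which proves the first bound. The second follows from Lemma 1(b), since $\sum_j(y_j-1)E_j\le0$ implies $R(P_D)\le v$.

Now let $a\in O$, and let $A$ be the component of $O$ containing $a$. On the closure of $A$ we have $\sum_j1/y_j\le n$. So no $y_j$ vanishes there, $\lambda=1$ is optimal, and

$$\Lambda^*(\cdot)=\sum_j\log y_j(\cdot).$$

This function is continuous, concave, and nonnegative on the closure of $A$. Also $A\ne\mathbb R$, because $y_1$ has a zero. A nonnegative concave function on a compact interval or closed half-line is smallest at a finite endpoint. That endpoint $a'$ lies outside $O$ and satisfies $\Lambda^*(a')\le\Lambda^*(a)$. Therefore (5) at $a'$ implies (5) at $a$. ∎

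**Theorem 1.** *Let $R$ be log-concave, and let the sample be i.i.d. from any law $P$ with $R(P)<\infty$. For all $n\ge1$, $x\ge0$, and $0<\alpha\le1/12$,*

$$\Pr\{L_n(R(P))\ge x\}\le e^{-x},\qquad \Pr\{G_n(R(P))\le\alpha\}\le12\,\alpha\log(1/\alpha).$$

*Proof:* If $R(P)=0$, then $L_n(0)=0$ and $G_n(0)=1$ almost surely. Otherwise, apply Lemma 2 with $v=R(P)$ at a minimizer of (1). The $y_j$ have mean one, so (4) gives the first bound.

For the second, let $x\ge0$ solve $e^{-x}=12\alpha(1+x)$. By (5), $G_n\le\alpha$ implies $\Lambda^*\ge x$, which has probability at most $12\alpha(1+x)$. Finally, $1+x\le1+\log(1/(12\alpha))\le\log(1/\alpha)$. ∎

### B. Validity of the asymptotic variance bound

We first determine how much relative entropy is needed to lower a variance. Two-point laws are known to minimize relative entropy for given means and variances [26], but that bound vanishes when the means agree.

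**Theorem 2.** *Let $P$ have variance $m_2$ and fourth central moment $m_4<\infty$, and let $Q$ have variance $v\in(0,m_2)$. Define $0<q<p\le1/2$ by*

$$p(1-p)=\frac{m_2^2}{m_4+3m_2^2},\qquad q(1-q)=\frac{m_2v}{m_4+3m_2^2}.$$

*Then*

$$\mathrm{KL}(P\|Q)\ \ge\ \mathrm{kl}(p,q)\ \ge\ \frac{(m_2-v)^2}{2(m_4-v^2)}. \tag{6}$$

*For every such $(m_2,m_4,v)$, scaled Bernoulli laws attain the first inequality.*

*Proof:* Put $V=m_4-m_2^2$ and $\delta=m_2-v$. Let $g(v)=\mathrm{kl}(p,q)$, extended by zero for $v\ge m_2$. Differentiation gives

$$\lambda_0(v):=-vg'(v)=\frac{p-q}{1-2q}\in\big(0,\tfrac12\big],\qquad (1-2\lambda_0)^2=\frac{V}{V+4m_2\delta}. \tag{7}$$

*Step 1: reduction to a stationary point.* Rounding both laws toward zero onto a finite grid does not increase relative entropy. The relevant moments converge as the grid is refined and enlarged. We may therefore work on a fixed finite set.

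For $\epsilon>0$, let $g_\epsilon(v)=\int_v^{m_2}\lambda_0(u)/(u+\epsilon)\,du$, again extended by zero. Since $g_\epsilon\to g$ as $\epsilon\to0$, it suffices to show that $\mathrm{KL}(P\|Q)-g_\epsilon(\mathrm{Var}\,Q)\ge0$ for all $Q$ on this set.

Suppose that the minimum over $Q$ is negative. A minimizer charges every atom of $P$ and has variance $v\in(0,m_2)$. Let $Y=(X-\mathbb E_QX)/\sqrt v$. The Lagrange condition on the support of $Q$ reads

$$dP=(1-\lambda+\lambda Y^2)\,dQ,\qquad \lambda=-vg_\epsilon'(v)\in(0,\lambda_0(v)). \tag{8}$$

We show that (8) is impossible.

*Step 2: a moment inequality.* Rescale so that $v=1$. Set

$$r=1-2\lambda,\qquad\gamma=\mathbb E_QY^3,\qquad H=Y^2-\gamma Y-1,\qquad h=\mathbb E_QH^2.$$

Under $Q$, the variable $H$ is orthogonal to $1$ and $Y$, and $\mathbb E_Q[HY^2]=h$. From (8),

$$\mathbb E_PY=\lambda\gamma,\qquad \mathbb E_PH=\lambda h,\qquad \delta=m_2-1=\lambda h+\lambda(1-\lambda)\gamma^2,$$

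$$\mathbb E_P[HY]=\lambda\mathbb E_Q[H^2Y]+\lambda\gamma h,\qquad \mathbb E_PH^2=(1-\lambda)h+\lambda\mathbb E_Q[H^2Y^2].$$

The square $(Y-\lambda\gamma)^2$ differs from $H+r\gamma Y$ by a constant. Therefore

$$V=\mathrm{Var}_P(H+r\gamma Y)=r^2\gamma^2m_2+(1-\lambda)h-\lambda^2h^2+\lambda r\gamma^2h+\lambda\,\mathbb E_Q[H^2(Y+r\gamma)^2].$$

By Cauchy–Schwarz, the last expectation is at least $\big(\mathbb E_Q[H(Y+r\gamma)Y]\big)^2=h^2$. Using $0<r<1-\lambda$, we obtain

$$V\ge r^2\gamma^2m_2+h\big[(1-\lambda)(1+\lambda h)+\lambda r\gamma^2\big]\ge r^2m_2\Big(\gamma^2+\frac h{1-\lambda}\Big)=\frac{4r^2m_2\delta}{1-r^2}.$$

Thus $r^2\le V/(V+4m_2\delta)$. By (7), this means $\lambda\ge\lambda_0$, which contradicts (8).

*Step 3: the quadratic bound.* By (7),

$$-g'(v)=\frac{2m_2\delta/v}{V+4m_2\delta+\sqrt{V(V+4m_2\delta)}}\ge\frac{\delta}{V+3v\delta}\ge\frac{\delta(V+m_2\delta)}{(V+(m_2+v)\delta)^2}.$$

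Both inequalities use the arithmetic-geometric mean inequality and $v\le m_2$. The last expression is minus the derivative in $v$ of the right side of (6). Integrating from $v$ to $m_2$ proves the second inequality in (6).

For equality, take Bernoulli$(p)$ and Bernoulli$(q)$, both scaled by $\sqrt{(m_4+3m_2^2)/m_2}$. ∎

**Theorem 3.** *For i.i.d. observations from any law of finite variance $\sigma^2$, and for all $n\ge1$ and $z>0$,*

$$\Pr\{\sigma^2<v_n^l(z)\}\le\min\{1,7/z\}\,e^{-z^2/2}\le18\,\bar\Phi(z). \tag{9}$$

The left side tends to $\bar\Phi(z)$ whenever the kurtosis is finite and greater than one. So (9) is optimal up to the constant. In terms of $\alpha=2\bar\Phi(z)$, the bound is $9\alpha$.

*Proof:* The case $\sigma^2=0$ is trivial. Let $v=\sigma^2>0$, and define $V$, $\delta$, and $g$ from the sample moments as above. On the event in (9), we have $\delta>0$ and

$$W:=\frac{\sqrt n\,\delta}{\sqrt{m_4-v^2}}>z.$$

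Let $Z_j=(X_j-\mu)^2$, where $\mu$ is the true mean, and put $y_j=Z_j/v$. By Fact 2, the first inequality in (9) follows from the deterministic bound

$$J(\mathbf y)\le\min\{1,7/W\}\,e^{-W^2/2}. \tag{10}$$

*Step 1: a tilt of at most one half suffices.* Write $\Lambda_u$ for $\Lambda_{\mathbf Z/u}$. We have $-\sum_j\log(nw_j)\ge n\,\mathrm{KL}(\hat P\|P_w)$, where $\hat P$ is the empirical law. Hence Lemma 2 and Theorem 2 give $\Lambda_u^*\ge L_n(u)\ge ng(u)$ for every $u>0$. We claim that

$$\max_{0\le\lambda\le1/2}\Lambda_v(\lambda)\ge ng(v)\ge W^2/2. \tag{11}$$

If $\Lambda_v'(1/2)\le0$, this follows from concavity. Otherwise, note that

$$\Lambda_u'(1/2)=4\sum_j\frac{Z_j}{u+Z_j}-2n$$

decreases in $u$ and vanishes at some $u_0>v$. There, $\Lambda_{u_0}(1/2)=\Lambda^*_{u_0}\ge ng(u_0)$. For almost every $u\in[v,u_0]$, (7) gives

$$-u\,\partial_u\Lambda_u(1/2)=\sum_j\frac{Z_j}{u+Z_j}\ge\frac n2\ge-nu\,g'(u).$$

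Integration yields $\Lambda_v(1/2)\ge ng(v)$, which proves (11).

*Step 2: centering at the true mean.* Let $d=\bar\mu-\mu$ and $N=\sum_j(y_j-1)\big/\sqrt{\sum_j(y_j-1)^2}$. The numbers $Z_j-v$ have sample mean $\delta+d^2$ and sample standard deviation at most $\sqrt V+2|d|\sqrt{m_2}$. Since $(\delta+d^2)^2\ge4\delta d^2$ and $\delta\le m_2$,

$$\frac n{N^2}\le1+\frac{2V}{\delta^2}+\frac{2m_2}\delta\le3\Big(\frac V{\delta^2}+\frac{2m_2}\delta-1\Big)=\frac{3n}{W^2}.$$

Thus $N\ge W/\sqrt3$.

*Step 3: the factor $7/W$.* Let $\lambda\in(0,1/2]$ attain the maximum in (11), and use the notation of Lemma 1. That lemma gives $J\le e^{-W^2/2}$. If $\omega\ge0.495N$, it also gives $J\le7e^{-W^2/2}/W$, because $2\sqrt3/0.495<7$.

If $\omega<0.495N$, then $b_j=c_j-c_jb_j$ and Cauchy–Schwarz give

$$\lambda\Lambda_v'(\lambda)=\sum_jb_j\ge\Big(1-\frac\omega N\Big)\sum_jc_j>0.$$

Hence $\lambda=1/2$. Since $\log(1+c_j)\ge b_j$ and $W^2\le n\delta/(m_2+v)$,

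$$\Lambda_v(\lambda)\ge\sum_jb_j\ge0.505\,\frac{n\delta}{2v}\ge0.505\,W^2.$$

As $We^{-0.005W^2}<7$, (10) holds in this case too.

Finally, $\bar\Phi(z)\ge ze^{-z^2/2}/(\sqrt{2\pi}(1+z^2))$ gives the second inequality in (9) for $z\ge7$. It extends to $z<7$ because $e^{z^2/2}\bar\Phi(z)$ is decreasing. ∎

This yields a guarantee of the kind sought in [13]. Logarithmic bounds for other MV indices appear in [4], [5].

**Corollary 1.** *Suppose that all centered rewards are sub-Gaussian with variance proxy $1/4$. Let $\eta_*=\min_i\eta_i$, and let $\mu_{4,i}$ be the fourth central moment of arm $i$. Under A-LCB, every arm with $\eta_i>\eta_*$ satisfies*

$$\limsup_{T\to\infty}\frac{\mathbb E[\tau_i(T)]}{\log T}\le\frac{6\big(\sqrt{\mu_{4,i}}+\rho/2\big)^2}{(\eta_i-\eta_*)^2}.$$

*Proof:* By Theorem 3, Hoeffding's inequality, and a union bound over sample sizes, the index of a fixed optimal arm exceeds $\eta_*$ at round $t$ with probability at most $2t^{-2}$. In any other round, playing arm $i$ with $n$ samples requires

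$$m_2-\rho\bar\mu-\big(\sqrt{m_4}+\rho/2\big)\sqrt{6\log T/n}\le\eta_*.$$

By Fact 4, the expected number of $n$ for which one of the first four sample moments is off by more than $\epsilon$ is finite. Solving for the remaining $n$ and letting $\epsilon\to0$ gives the claim. ∎

### C. Learning regret of PBB

Fix a log-concave risk, an instance, an optimal arm $i^*$, a suboptimal arm $i$, and a level $v\in(R_*,R(P_i))$. Write $G_{i,n}$ for $G_n(v)$ computed from the first $n$ rewards of arm $i$. The following decomposition is standard [1], [27].

**Lemma 3.** *Under PBB,*

$$\mathbb E[\tau_i(T)]\le1+\sum_{n\ge1}\mathbb E\Big[\frac1{G_{i^*,n}}-1\Big]+\sum_{n\ge1}\mathbb E\min\{1,TG_{i,n}\}.$$

*Proof:* Condition on all reward sequences. For each $n$, arm $i$ is played at most once while it has $n$ samples. The probability that this happens with a draw at most $v$ is at most $\min\{1,TG_{i,n}\}$.

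If arm $i$ is played with a draw above $v$, then all draws exceed $v$. Consider the rounds in which $i^*$ has $n$ samples and the draws of all other arms exceed $v$. In each of them, the draw of $i^*$ is at most $v$ with conditional probability $G_{i^*,n}$, and then $i^*$ is played. The expected number of failures before this happens is at most $1/G_{i^*,n}-1$. ∎

**Lemma 4.** *The series $\sum_n\mathbb E[1/G_{i^*,n}-1]$ is finite.*

*Proof:* Let $a^*$ minimize (1) for arm $i^*$, and put $Y_j=\ell(a^*,X_j)/v$. Then $\mathbb EY_1<1$ and $\mathbb EY_1^2<\infty$. Choose $\kappa\in(0,1)$ and $1<p<p_1<p_2<2$ such that $\mathbb E(Y_1/(1-\kappa))^{p_2}\le1$. Define

$$M_n=e^{\Lambda^*_{\mathbf Y}},\qquad \tilde M_n=\max_{0\le\lambda\le1}(1+n\lambda)\prod_{j\le n}(1-\lambda+\lambda Y_j)\ge M_n.$$

Below, $C$ denotes constants independent of $n$. By Lemma 2,

$$1/G_{i^*,n}-1\le12(1-G_{i^*,n})+CM_n^p\,\mathbb 1\{M_n>1\}. \tag{12}$$

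We have $\mathbb E[1-G_{i^*,n}]\le\Pr\{\sum_{j\le n}E_j(Y_j-1)>0\}$, which is summable by Fact 4. It remains to treat the last term of (12).

*A uniform moment bound.* With $\lambda'=(1-\kappa)\lambda/(1-\kappa\lambda)\in[0,1]$,

$$1-\lambda+\lambda Y_j=(1-\kappa\lambda)\Big(1-\lambda'+\frac{\lambda'Y_j}{1-\kappa}\Big).$$

Also $(1+n\lambda)(1-\kappa\lambda)^n\le1/\kappa$. By convexity of $u^{p_2}$, it follows that $(\kappa\tilde M_n)^{p_2}\le e^{\Lambda^*_{\mathbf Y'}}$, where $Y_j'=(Y_j/(1-\kappa))^{p_2}$. Hence (4) gives $\Pr\{\kappa\tilde M_n\ge u\}\le u^{-p_2}$, and so $\sup_n\mathbb E\tilde M_n^{p_1}<\infty$.

*No large observation.* Let $\epsilon\in(0,1)$. The event $M_n>1$ implies $\sum_jY_j>n$. Fact 4, applied to $\min\{Y_j,\epsilon n\}$, gives

$$\Pr\{M_n>1,\ \max_jY_j\le\epsilon n\}\le(C/n)^{(1-\mathbb EY_1)/\epsilon}.$$

By Hölder's inequality, the expectation of $M_n^p$ on this event is at most a constant times this probability raised to the power $1-p/p_1$. This is summable once $\epsilon$ is small enough.

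*A large observation.* If $Y_n>\epsilon n$, then $1-\lambda+\lambda Y_n\le(1+(n-1)\lambda)Y_n/(\epsilon n)$. Thus $M_n\le\tilde M_{n-1}Y_n/(\epsilon n)$, with $\tilde M_0=1$. By symmetry and independence,

$$\sum_n\mathbb E\big[M_n^p;\max_jY_j>\epsilon n\big]\le C\,\mathbb E\Big[Y_1^p\sum_{n<Y_1/\epsilon}n^{1-p}\Big]\le C\,\mathbb EY_1^2<\infty.\qquad∎$$

For the suboptimal arm, define

$$k(a,u)=\sup_{0\le\lambda\le1}\mathbb E_{P_i}\log\big(1-\lambda+\lambda\ell(a,X)/u\big),\qquad k(u)=\inf_ak(a,u).$$

By concavity, the supremum is unchanged if $\lambda=1$ is excluded. For $0<u'<u$ we have $k(u)\le k(u')\le k(u)+\log(u/u')$, so $k$ is continuous.

**Lemma 5.** *We have $k(v)>0$ and*

$$\sum_n\mathbb E\min\{1,TG_{i,n}\}\le(1+o(1))\frac{\log T}{k(v)}.$$

*Moreover, $k(R_*)=I_i$.*

*Proof:* Let $\kappa\ge0$ satisfy $k(a,v)>\kappa$ for all real $a$. The value $\kappa=0$ qualifies, because $\mathbb E_{P_i}\ell(a,X)>v$.

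By monotone convergence, every $a\in[-\infty,\infty]$ has a neighborhood $A$ and a $\lambda\in(0,1)$ such that

$$f(x)=\log\Big(1-\lambda+\frac\lambda v\inf_{a'\in A\cap\mathbb R}\ell(a',x)\Big)$$

has mean greater than $\kappa$. At $\pm\infty$ this uses $\ell\to\infty$. By compactness, finitely many neighborhoods cover $[-\infty,\infty]$. Let $f_1,\dots,f_m$ be their functions. In particular, $k(v)\ge\min_r\mathbb Ef_r>0$.

If $R(P_D)\le v$, a minimizer for $P_D$ lies in one of these neighborhoods. Lemma 1(a) therefore gives

$$G_{i,n}\le\sum_{r=1}^m\exp\Big(-\sum_{j\le n}f_r(X_j)\Big).$$

Each $f_r$ is bounded below, so Chernoff's bound gives $\Pr\{\sum_jf_r(X_j)\le n\kappa\}\le e^{-cn}$ for some $c>0$. Consequently,

$$\mathbb E\min\{1,TG_{i,n}\}\le\min\{1,mTe^{-n\kappa}\}+me^{-cn}.$$

For $0<\kappa<k(v)$, the sum over $n$ is at most $\log T/\kappa+O(1)$. This proves the first claim.

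The last claim adapts the duality of [19]. If $\mathbb E_Q\ell(a,X)<R_*$, then $\psi=1-\lambda+\lambda\ell(a,\cdot)/R_*$ satisfies

$$\mathbb E_{P_i}\log\psi\le\mathrm{KL}(P_i\|Q)+\log\mathbb E_Q\psi\le\mathrm{KL}(P_i\|Q).$$

Thus $k(R_*)\le I_i$.

For the converse, take $0<u<R_*$ and $a=a_x$ for some $x\in\mathcal X$. Put $\xi=\ell(a,X)/u-1$ and $\phi(\lambda)=\mathbb E_{P_i}\log(1+\lambda\xi)$. Choose $\lambda<1$ with

$$0\le(1-\lambda)\phi'(\lambda)<R_*/u-1.$$

We can take a zero of $\phi'$ if there is one, and a value near one otherwise. The measure $dP_i/(1+\lambda\xi)$ has mass $1-\lambda\phi'(\lambda)\le1$. Place the missing mass at $x$ to obtain $Q\in\mathcal P$. Then

$$\mathbb E_Q\ell(a,X)=u\big(1+(1-\lambda)\phi'(\lambda)\big)<R_*,\qquad \mathrm{KL}(P_i\|Q)\le\phi(\lambda).$$

Hence $I_i\le k(a,u)$ for a dense set of $a$.

For $|a'-a|\le1$ we have $\ell(a',\cdot)\le\ell(a-1,\cdot)+\ell(a+1,\cdot)$. The reverse Fatou lemma and compactness of the range of $\lambda$ then show that $k(\cdot,u)$ is upper semicontinuous. So $I_i\le k(a,u)$ for all $a$. Letting $u\uparrow R_*$ gives $I_i\le k(R_*)$. ∎

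**Theorem 4.** *Let $R$ be a log-concave risk, and let all arms have laws in $\mathcal P$ with $R_*>0$. For every suboptimal arm, $0<I_i<\infty$, and PBB satisfies*

$$\lim_{T\to\infty}\frac{\mathbb E[\tau_i(T)]}{\log T}=\frac1{I_i}.$$

*Consequently, $\mathrm{Reg}(T)/\log T\to\sum_{i:\Delta_i>0}\Delta_i/I_i$, which matches the lower bound of Fact 1.*

*Proof:* Lemmas 3, 4, and 5 bound the upper limit by $1/k(v)$. As $v\downarrow R_*$, this tends to $1/I_i$. In particular, PBB has logarithmic regret on every instance, so Fact 1 gives the matching lower limit. ∎

### D. Necessity of log-concavity

**Theorem 5.** *Let $\varphi$ be even and convex with $\varphi(0)=0$, and positive and twice continuously differentiable on $(0,\infty)$. Let $\ell(a,x)=\varphi(x-a)$ on $\mathcal X=\mathbb R$. If $\log\varphi$ is concave on $(0,\infty)$, then PBB is asymptotically optimal on every instance. Otherwise, there are a two-armed instance with finitely supported rewards and a $b>0$ such that its regret is at least $T^b$ for all large $T$.*

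*Proof:* The first part is Theorem 4. For the second, choose $y>0$ with $(\log\varphi)''(y)>0$, and put $m=\varphi(y)$. The law with weights $w$ and $1-w$ on $y$ and $-y$ has risk

$$r(w)=\min_a\{w\varphi(y-a)+(1-w)\varphi(y+a)\}\le m.$$

The function $r$ is concave and symmetric about $1/2$.

At $w=1/2$, the unique minimizer is $a=0$, since $\varphi''(y)>0$. Fix $w<1/2$ sufficiently close to $1/2$. The minimizer is then small by convexity, and it is nonzero because $\varphi'(y)>0$. At this minimizer, $\varphi(y-a)\varphi(y+a)>m^2$. The arithmetic-geometric mean inequality gives

$$r(w)>2m\sqrt{w(1-w)}=me^{-I},\qquad I=\mathrm{kl}(1/2,w).$$

Choose $me^{-I}<v'<v<r(w)$. Let arm 1 be uniform on $\pm y_1$, where $\varphi(y_1)=v$. Its risk is $v$, and all its bootstrap draws are at most $v$. Let arm 2 put mass $v'/(2m)$ on each of $\pm y$ and the rest on zero. Its risk is at most $v'$, so it is optimal.

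With probability at least $(v'/m)^{2n}/(2n+1)$, the first $2n$ rewards of arm 2 consist of $n$ copies each of $y$ and $-y$. With this sample, the bootstrap weight on $y$ is Beta$(n,n)$. Arm 2 can be played only if this weight falls outside $[w,1-w]$. By Chernoff's bound, this has probability at most $2(4w(1-w))^n=2e^{-2nI}$ per round.

Take $n=\lceil\log(4T)/(2I)\rceil$. With conditional probability at least $1/2$, arm 2 is then played at most $2n$ times. Therefore

$$\mathbb E[\tau_1(T)]\ge\frac{(T-2n)(v'/m)^{2n}}{2(2n+1)}=T^{\,1-\log(m/v')/I-o(1)}.$$

The limiting exponent is positive by the choice of $v'$. ∎

PBB also fails for the MV criterion with any $\rho>0$. Let arm 1 always return zero, and let arm 2 return $-1$ with a small probability and $1$ otherwise. Arm 2 is optimal, but it is never played again if its first reward is $-1$. The regret is then linear.

## V. NUMERICAL EXAMPLE

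In this section, we evaluate the regret constant for variance minimization. Theorems 2 and 4 give

$$\lim_{T\to\infty}\frac{\mathbb E[\tau_i(T)]}{\log T}\le\frac1{\mathrm{kl}(p,q)}\le\frac{2(\mu_{4,i}-\sigma_{i^*}^4)}{(\sigma_i^2-\sigma_{i^*}^2)^2},$$

where $p$ and $q$ are computed from $(\sigma_i^2,\mu_{4,i},\sigma_{i^*}^2)$.

Suppose that arm $i$ has kurtosis 3 and twice the optimal variance. Then $p\approx0.2113$ and $q\approx0.0918$. PBB asymptotically plays this arm at most $15.4\log T$ times, whatever its shape. If the rewards are Gaussian and the agent knows this, the corresponding lower bound is $2\log T/(1-\log2)\approx6.5\log T$. In this example, dropping the Gaussian model costs a factor below 2.4.

## VI. CONCLUSION

We studied whether large-sample methods can drive exploration in risk-aware bandits without knowledge of the reward distribution. For log-concave risks they can, because reweighting the observed sample already supplies the required optimism. The asymptotic lower bound on the variance is valid up to an absolute constant for every law of finite variance. The plain Bayesian bootstrap attains the optimal regret constant when the loss is square integrable. The best constant in (9), and a characterization of the risks beyond Theorem 5 for which the bootstrap is optimal, remain open.
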